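# The Worst-Case Price of Size-Weighted Aggregation in Decentralized Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In decentralized hierarchical federated learning, an aggregator may average its neighbors' models in proportion to their data sizes. The FedUC analysis bounds the resulting residual error by a matrix series and leaves the role of the topology to experiments. We determine the worst case of this series over all cluster sizes, and show that the true error attains it for smooth, strongly convex losses of fixed condition number. Let $\varepsilon\le 1/2$ be the contraction gained by local training between two inter-cluster aggregations. On every graph, we bound the amplification of heterogeneity through square roots of independence numbers of balls, discounted at radius $\varepsilon^{-1/2}$. On graphs of bounded local independence, including bounded-degree and unit-disk graphs, this bound is tight up to constant factors in its value and in $\varepsilon$. For a planar grid of $M$ aggregators whose data sizes differ by a factor of at most $K$, the worst-case amplification is $\Theta(\min\{K,\varepsilon^{-1/2},\sqrt M\})$ in both synchronous and asynchronous modes. With unrestricted data sizes and tight deadlines, there is a grid instance with identical links on which every feasible clustering has a mean excess loss within a squared logarithm of the worst case. We also show that the $r$-th power of ball averaging on $\mathbb R^d$ has worst-case $L^p$ norm $\Theta(r^{d/(4p)})$ over all locally finite measures.

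**Index Terms**—Hierarchical federated learning, Decentralized aggregation, Clustering, Non-IID, Lower bound, Averaging operator.

## 1 Introduction

Hierarchical federated learning groups workers into clusters, each served by an aggregator. With a central server, the cluster models are averaged in proportion to their data sizes, as in FedAvg [2], so every sample receives the same weight. Without a server, it is natural to apply the same rule in each neighborhood. Ma *et al.* [1] do so in the decentralized-synchronous (DecSyn) and decentralized-asynchronous (DecAsy) patterns of FedUC. They then choose the clustering by minimizing a convergence bound under time constraints.

Three factors interact in that bound.

- **Unequal Data Sizes:** The clustering determines the averaging weights as well as the data distributions. A large cluster can acquire much more influence than its share of the data.
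- **Inter-cluster Topology:** Influence accumulates over many hops. The bound of [1] contains all powers of the averaging matrix, and Section 5.1.2 of [1] notes that the effect of the topology is hard to read from it.
- **Learning Rate:** A smaller learning rate reduces local drift, but it also lets influence travel farther before it is forgotten.

In this paper, we ask how much these factors can cost and whether a better clustering algorithm can avoid the cost. The answer is a square-root law. On a grid, $r$ aggregations spread information over a ball of radius about $\sqrt r$. A sample can be over-weighted by the square root of the number of aggregators in that ball, and by no more, however unequal the data sizes are.

Our contributions, for smooth and strongly convex losses and a fixed learning rate, are the following.

- We bound the over-weighting on every graph, independently of the data sizes and of the spectral gap (Theorem 2). This gives explicit error bounds for DecSyn and DecAsy.
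- On every graph of bounded local independence, we construct cluster sizes and quadratic losses whose true error matches the bound, up to constants in its value and in $\varepsilon$ (Theorem 3). On grids of fixed dimension, the match is up to a constant factor (Theorem 4).
- We give a planar instance with identical links and tight deadlines on which no feasible clustering improves on the worst-case mean excess loss by more than a squared logarithm (Theorem 5).
- We determine the growth of powers of the ball averaging operator on $\mathbb R^d$, uniformly over the underlying measure (Theorem 6).

## 2 Related Works

Clustering has been used to bring the cluster data distributions close to the global one [3][4]. FedUC [1] also accounts for the aggregation pattern, but proves no lower bound. Refined analyses of decentralized SGD describe the role of the topology for mixing matrices that preserve the network average [5][6][7]. Size-weighted neighborhood averaging generally does not preserve the data-weighted average. Palmieri *et al.* [8] give a spectral analysis of a scheme that allows such weights.

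It is well known that a row-stochastic matrix biases learning toward its Perron vector as the step size vanishes [9]. Our question is how large the bias can be at a given step size on a given graph. Related work on opinion dynamics asks when every agent's influence vanishes in a large population, either in the limit [10] or at finite times [11].

For one averaging step, bounds independent of the underlying measure go back to Stone [12]. Aldaz [13] proved such a bound for ball averages in all geometrically doubling spaces. Iterating it gives exponential growth. The Carne–Varopoulos estimate [14][15], summed entry by entry, gives the volume of a diffusive ball. Table 1 compares these consequences with our result. To our knowledge, the sharp growth rate was not known.

**TABLE 1: Worst-case over-weighting after $r\le M$ aggregations on a planar grid.**

| Method | Bound | Independent of data sizes |
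|---|---|---|
| Comparison with the Perron vector | $O(K)$, for size ratio $K$ | No |
| Iterating a one-step bound [13] | $e^{O(r)}$ | Yes |
| Summing the estimate of [14][15] | $O(r)$ | Yes |
| Theorem 2 and Lemma 5 | $\Theta(\sqrt r)$ | Yes |

We use three known ideas. The upper bound combines Carne's Chebyshev expansion [14] with a weighted Caro–Wei inequality, in the form used by Mannor and Shamir [16]. The lower bound weights a breadth-first tree by subtree sizes, as Olesker-Taylor and Zanetti [17] do for fast mixing. Here the edge weights cannot be chosen freely, since one size vector determines the edge weights, the stationary distribution and the learning objective.

Section 3 describes the model, and Section 4 proves the upper bounds. Section 5 gives the construction, Section 6 treats particular topologies, and Section 7 concludes.

## 3 Decentralized Hierarchical Aggregation

In this section, we recall the setting of [1] (Sections 3.1 and 3.2) and define the amplification factor (Section 3.3). Table 2 collects the notation.

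**TABLE 2: Key Notations.**

| Symbol | Semantics |
|---|---|
| $G$ | Connected graph on the aggregators $\mathcal S=\{1,\dots,M\}$, $M\ge2$ |
| $\mathcal B_k(n)$ | Aggregators within $n$ hops of $k$ |
| $\mathcal S_k$ | The closed neighborhood $\mathcal B_k(1)$ |
| $\alpha_k(n)$, $\alpha(n)$ | Independence number of $\mathcal B_k(n)$, and its maximum over $k$ |
| $D_j$, $D$ | Data size of cluster $j$, and total data size |
| $\beta_j$, $\mathbf B$ | $D_j/D$, and the row vector of these proportions |
| $U_j$, $\pi_j$ | $\sum_{i\in\mathcal S_j}D_i$, and $D_jU_j$ |
| $\beta(A)$, $\pi(A)$ | Sums of $\beta_j$ and of $\pi_j$ over $j\in A$ |
| $\rho$, $\varepsilon$ | $1-\mu\eta$, and $1-\rho^{T'}$ |

### 3.1 Worker Clustering

Each worker joins one aggregator. The loss $F_j$ of cluster $j$ is the data-weighted mean of its workers' losses. The global loss $F=\sum_j\beta_jF_j$ has minimizer $\mathbf w^*$ and minimum $F^*$. We measure heterogeneity by

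$$\zeta^2=\sum_j\beta_j\|\nabla F_j(\mathbf w^*)\|^2 .$$

Data sizes are positive real numbers. Workers in a cluster train in parallel and upload one at a time. As in problem P1 of [1], a clustering is *feasible* if every cluster finishes by its deadline.

### 3.2 Training Procedure

All models start at $\mathbf w_0$. Between two inter-cluster aggregations, cluster $j$ takes $T'$ stochastic gradient steps on $F_j$ with learning rate $\eta$. This turns its model $\mathbf w^j$ into a trained model $\tilde{\mathbf w}^j$. The aggregator then sets

$$\mathbf w^j\leftarrow\sum_k\mathbf S_{jk}\tilde{\mathbf w}^k,\qquad \mathbf S_{jk}=\begin{cases}D_k/U_j,&k\in\mathcal S_j,\\0,&\text{otherwise.}\end{cases}\tag{1}$$

**DecSyn:** All aggregators apply Eq. (1) together, using current trained models.

**DecAsy:** Aggregators act separately and use cached trained models, as in Algorithm 1 and Eq. (12) of [1]. We assume that the schedule is fixed independently of the samples, every aggregator acts infinitely often, and staleness is bounded.

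The weighted model at round $T$ is $\overline{\mathbf w}_T=\sum_j\beta_j\mathbf w_T^j$.

### 3.3 Amplification Factor

Let $\mu$ be the strong convexity parameter. We assume throughout that $\varepsilon=1-(1-\mu\eta)^{T'}\le1/2$, so that $\varepsilon\le\mu\eta T'\le2\varepsilon$. Define

$$\mathbf P=\varepsilon\sum_{r\ge0}(1-\varepsilon)^r\mathbf S^{r+1},\qquad \Lambda=\max_k\frac{(\mathbf{BP})_k}{\beta_k}.\tag{2}$$

The *amplification factor* $\Lambda$ is the largest ratio of a cluster's influence to its share of the data.

It is exactly the topological factor in the DecSyn bound of [1]. As $T\to\infty$, the residual terms in Theorems 1 and 3 of [1] become $\mathbf B\boldsymbol\Gamma/(\mu\eta)$ for centralized-synchronous aggregation and $\mathbf{BP}\boldsymbol\Gamma/(\mu\eta)$ for DecSyn. Here $\boldsymbol\Gamma\ge0$ lists the error terms of the clusters. The largest ratio of the second to the first is $\Lambda$.

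Our bounds use the following function of the graph alone:

$$\Phi(s)=\max_{n\ge0}\ e^{-sn}\sqrt{\alpha(n)}.\tag{3}$$

## 4 Convergence Analysis

In this section, we state the assumptions (Section 4.1), relate the training error to $\Lambda$ (Section 4.2), and bound $\Lambda$ on every graph (Section 4.3).

### 4.1 Assumptions

**Assumption 1 (Smoothness and strong convexity):** *Every $F_j$ is $L$-smooth and $\mu$-strongly convex, and $0<\eta\le1/L$.*

**Assumption 2 (Gradient noise):** *Given the past, the stochastic gradient of cluster $j$ is unbiased and has variance at most $\nu_j^2$. We write $\nu^2=\sum_j\beta_j\nu_j^2$.*

### 4.2 Analysis of Convergence Bounds

We first run the recursion of [1] on squared distances. Put $y_j=\|\nabla F_j(\mathbf w^*)\|^2/\mu^2+\eta\nu_j^2/\mu$.

**Lemma 1:** *The $T'$ steps of cluster $j$ satisfy*
$$\mathbb E\|\tilde{\mathbf w}^j-\mathbf w^*\|^2\le(1-\varepsilon)\mathbb E\|\mathbf w^j-\mathbf w^*\|^2+\varepsilon y_j .$$

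*Proof:* By Assumption 1, the map $\mathbf w\mapsto\mathbf w-\eta\nabla F_j(\mathbf w)$ is $\rho$-Lipschitz. The expected squared distance after one step from $\mathbf w$ is therefore at most

$$\big(\rho\|\mathbf w-\mathbf w^*\|+\eta\|\nabla F_j(\mathbf w^*)\|\big)^2+\eta^2\nu_j^2\le\rho\|\mathbf w-\mathbf w^*\|^2+(1-\rho)y_j,$$

by convexity of the square. Iterating $T'$ times proves the lemma. □

**Theorem 1:** *Under Assumptions 1 and 2, for $T$ a multiple of $T'$, DecSyn satisfies*

$$\mathbb E F(\overline{\mathbf w}_T)-F^*\le\sum_j\beta_j\mathbb EF(\mathbf w^j_T)-F^*\le\frac L2\rho^T\|\mathbf w_0-\mathbf w^*\|^2+\frac{L\Lambda}{2\mu^2}(\zeta^2+\mu\eta\nu^2).$$

*Under DecAsy, the last term bounds the upper limits of both errors as $T\to\infty$.*

*Proof:* Let $\mathbf e(r)$ list the values $\mathbb E\|\mathbf w^j-\mathbf w^*\|^2$ after $r$ aggregations. Under DecSyn, Lemma 1 and Jensen's inequality give

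$$\mathbf e(r)\le\mathbf S\big((1-\varepsilon)\mathbf e(r-1)+\varepsilon\mathbf y\big).$$

Hence $\mathbf e(r)\le(1-\varepsilon)^r\|\mathbf w_0-\mathbf w^*\|^2\mathbf 1+\mathbf{Py}$. Now use $\mathbf{BPy}\le\Lambda\mathbf{By}$, together with the smoothness and convexity of $F$.

Under DecAsy, induction bounds all these second moments by the larger of $\|\mathbf w_0-\mathbf w^*\|^2$ and $\max_jy_j$. Old cached models are eventually replaced. Thus the vector of upper limits satisfies $\bar{\mathbf e}\le\mathbf S((1-\varepsilon)\bar{\mathbf e}+\varepsilon\mathbf y)$, and iteration gives $\bar{\mathbf e}\le\mathbf{Py}$. □

The next lemma turns excess influence into true error.

**Lemma 2:** *Let $F_j(w)=\frac\mu2(w-z_j)^2$ up to additive constants, with exact gradients. Under both patterns, the vector of cluster models converges to $\mathbf{Pz}$. If $\mathbf z=\mathbf 1_A$ for a nonempty proper subset $A$ of $\mathcal S$, then*

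$$\frac{2\mu}{\zeta^2}\lim_{T\to\infty}\big(F(\overline w_T)-F^*\big)\ge\frac{(\mathbf{BP1}_A)^2}{\beta(A)}-2.\tag{4}$$

*Proof:* Local training maps $w$ to $(1-\varepsilon)w+\varepsilon z_j$, so $\mathbf{Pz}$ is a fixed point of training followed by aggregation. The largest deviation from it stays bounded, and its upper limit $x$ satisfies $x\le(1-\varepsilon)x$. Hence $x=0$. This is the standard argument for asynchronous contractions [18].

For $\mathbf z=\mathbf 1_A$, we have $w^*=\beta(A)$ and $\zeta^2=\mu^2\beta(A)(1-\beta(A))$. Put $p=\mathbf{BP1}_A\le1$. The left side of Eq. (4) is at least $(p-\beta(A))^2/\beta(A)\ge p^2/\beta(A)-2$. □

### 4.3 Upper Bound on the Amplification Factor

For functions on $\mathcal S$, we use the inner product $\langle f,g\rangle=\sum_j\pi_jf_jg_j$ and its norm $\|\cdot\|_\pi$. Since $\pi_j\mathbf S_{jk}=D_jD_k$ for $k\in\mathcal S_j$, the stochastic matrix $\mathbf S$ is self-adjoint, with spectrum in $[-1,1]$. Its Dirichlet form is

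$$\mathcal E(f)=\langle f,(\mathbf I-\mathbf S)f\rangle=\sum_{\{i,j\}\in E(G)}D_iD_j(f_i-f_j)^2 .$$

For $A\subseteq\mathcal S$, let $g_A$ equal $1/U_j$ at each $j\in A$ and vanish elsewhere. Column $k$ of $\mathbf S$ is $D_kg_{\mathcal S_k}$, so

$$\frac{(\mathbf{BS}^{r+1})_k}{\beta_k}=\langle g_{\mathcal S},\mathbf S^rg_{\mathcal S_k}\rangle.\tag{5}$$

This representation is useful because the norms of these functions can be bounded independently of the data sizes.

**Lemma 3** (see [16]): *The quantity $\|g_A\|_\pi^2=\sum_{j\in A}D_j/U_j$ is at most the independence number of $A$.*

*Proof:* Give each $j$ an independent exponential clock of rate $D_j$. Select $j\in A$ if its clock rings first in $\mathcal S_j$, which has probability $D_j/U_j$. The selected vertices form an independent set. Taking the expectation of its size proves the lemma. □

**Theorem 2:** *Let $Z_r$ be a sum of $r\ge0$ independent uniform signs. For every graph, all data sizes and every $k$,*

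$$\frac{(\mathbf{BS}^{r+1})_k}{\beta_k}\le\sqrt{\alpha_k(1)}\ \mathbb E\sqrt{\alpha_k(1+|Z_r|)}.\tag{6}$$

*Consequently, $\Lambda\le13\sqrt{\alpha(1)}\,\Phi(\sqrt\varepsilon)$. In addition, $\Lambda\le\max_jU_j/\min_jU_j$.*

*Proof:* Let $\mathcal T_n$ be the Chebyshev polynomial with $\mathcal T_n(\cos t)=\cos nt$. The identity $\cos^rt=\mathbb E\cos(Z_rt)$ gives Carne's expansion

$$\mathbf S^r=\mathbb E\,\mathcal T_{|Z_r|}(\mathbf S).$$

The operator $\mathcal T_n(\mathbf S)$ has norm at most 1. Since $\mathcal T_n$ has degree $n$, the function $\mathcal T_n(\mathbf S)g_{\mathcal S_k}$ vanishes outside $\mathcal B_k(n+1)$. By the Cauchy–Schwarz inequality and Lemma 3,

$$\langle g_{\mathcal S},\mathcal T_n(\mathbf S)g_{\mathcal S_k}\rangle=\langle g_{\mathcal B_k(n+1)},\mathcal T_n(\mathbf S)g_{\mathcal S_k}\rangle\le\sqrt{\alpha_k(n+1)\alpha_k(1)}.$$

Together with Eq. (5), this proves Eq. (6).

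Put $s=\sqrt\varepsilon$. We have $\sqrt{\alpha_k(n)}\le\Phi(s)e^{sn}$, $\mathbb Ee^{s|Z_r|}\le2\cosh^rs$, and $\cosh s\le1+0.55\varepsilon$. Summing Eq. (6) with the weights in Eq. (2) yields

$$\Lambda\le\sqrt{\alpha(1)}\,\Phi(s)\frac{2e^s\varepsilon}{1-(1-\varepsilon)\cosh s}\le\frac{2e}{0.45}\sqrt{\alpha(1)}\,\Phi(s)\le13\sqrt{\alpha(1)}\,\Phi(s).$$

Finally, $\pi\mathbf P=\pi$ gives $\sum_jD_j\mathbf P_{jk}\le\pi_k/\min_jU_j$. Dividing by $D_k$ proves the last claim. □

## 5 Worst-Case Cluster Construction

In this section, we choose data sizes on a tree (Section 5.1), transfer them to a general graph (Section 5.2), and derive the matching lower bound (Section 5.3).

We assume *bounded local independence*, meaning $\alpha(3)\le b$ for a constant $b$. This holds for bounded-degree graphs. It also holds for all unit-disk graphs, with $b=49$ by disk packing. In this section, $c$ and $C$ denote positive constants that depend only on $b$ and may change between occurrences.

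### 5.1 Data Sizes on a Tree

Consider a tree with $V$ vertices, root $k$, and depth at most $n$. For $j\ne k$, let $p(j)$ be its parent, $h_j$ its depth, and $V_j$ the size of its subtree. Given $\theta\in(0,1]$, set

$$D_k^2=2Ve^{\theta n},\qquad D_j^2=1+\theta V_je^{\theta(n-h_j)}\quad(j\ne k).\tag{7}$$

All sizes are at least 1, and they do not decrease toward the root. Long-run influence is governed by squared sizes. Thus the root can hold a constant share of the influence with few data, while the other sizes let that influence build up quickly.

**Lemma 4:** *These sizes satisfy $\sum_jD_j^2\le\frac52D_k^2$. For every function $f$,*

$$\sum_jD_j^2(f_j-f_k)^2\le\frac{36}{\theta^2}\sum_{j\ne k}D_jD_{p(j)}(f_j-f_{p(j)})^2.\tag{8}$$

*Proof:* Subtrees rooted at the same depth are disjoint, and $\theta/(1-e^{-\theta})\le2$. Hence, for $j\ne k$,

$$\sum_{i\text{ in the subtree of }j}D_i^2\le V_j+\theta V_je^{\theta(n-h_j)}\sum_{l\ge0}e^{-\theta l}\le3V_je^{\theta(n-h_j)}\le\frac3\theta D_j^2.\tag{9}$$

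Summing over the children of $k$ gives $\sum_{j\ne k}D_j^2\le3Ve^{\theta n}$, which proves the first claim.

For the second, assume $f_k=0$. Sum the inequality $f_j^2-f_{p(j)}^2\le2|f_j||f_j-f_{p(j)}|$ along the path from $i$ to $k$. Multiplying by $D_i^2$, summing over $i$, and using Eq. (9), we obtain

$$\sum_iD_i^2f_i^2\le\frac6\theta\sum_{j\ne k}D_j^2|f_j||f_j-f_{p(j)}| .$$

The Cauchy–Schwarz inequality and $D_j\le D_{p(j)}$ give Eq. (8). □

### 5.2 Concentrating the Influence

**Lemma 5:** *Suppose $\alpha(3)\le b$. Fix an aggregator $k$, a radius $n\ge0$, a number $\theta\in(0,1]$, and an integer $r_1$. There are positive data sizes, with $D_k$ the largest, such that*

$$\beta_k\le\frac{Ce^{2\theta n}}{\sqrt{\alpha_k(n)}},\qquad(\mathbf{BS}^r)_k\ge c\quad\text{whenever }\ C(\theta^{-2}+n/\theta)\le r\le r_1 .$$

*Proof:* **Step 1: A subgraph of bounded degree.** Let $I$ be a maximal independent set containing $k$. Fix a shortest path between each pair of vertices of $I$ at distance at most 3. Let $G'$ be the subgraph induced by $I$ and these paths.

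A vertex $v$ has at most $b$ neighbors in $I$. Each of its other neighbors in $G'$ is an inner vertex of a fixed path with both ends in $I\cap\mathcal B_v(3)$. There are at most $b(b-1)$ such inner vertices. Thus $G'$ has maximum degree at most $\Delta=b^2$.

Every closed neighborhood of $G$ meets $I$. Replace each vertex of a shortest path from $k$ to $i\in I$ by a member of $I$ in its closed neighborhood. Consecutive replacements are at distance at most 3, so $\operatorname{dist}_{G'}(k,i)\le3\operatorname{dist}_G(k,i)$. Moreover, the closed neighborhoods of $I\cap\mathcal B_k(n+1)$ cover $\mathcal B_k(n)$, so this set has at least $\alpha_k(n)/b$ members.

Let $H$ be the subgraph induced by the ball of radius $n'=3n+3$ around $k$ in $G'$. It has $V\ge\alpha_k(n)/b$ vertices. Apply Eq. (7), with depth bound $n'$, to a breadth-first tree of $H$. In Steps 2 and 3, all quantities refer to $H$.

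**Step 2: The spectrum.** The degree bound gives

$$|\langle f,\mathbf Sf\rangle|\le\sum_jD_j^2f_j^2+2\sum_{\{i,j\}\in E(H)}D_iD_j|f_if_j|\le(\Delta+1)\sum_jD_j^2f_j^2.\tag{10}$$

Since $\|f\|_\pi^2=\mathcal E(f)+\langle f,\mathbf Sf\rangle$, Eqs. (8) and (10) imply

$$\|f-f_k\mathbf 1\|_\pi^2\le\mathcal E(f)/\gamma,\qquad\gamma=\frac{\theta^2}{37(\Delta+1)}.$$

So the second largest eigenvalue of $\mathbf S$ is at most $1-\gamma$. At the other end of the spectrum,

$$\langle f,(\mathbf I+\mathbf S)f\rangle=\sum_{\{i,j\}\in E(H)}D_iD_j(f_i+f_j)^2+2\sum_jD_j^2f_j^2 .$$

With Eq. (10), this gives $\|f\|_\pi^2\le\frac{\Delta+3}2\langle f,(\mathbf I+\mathbf S)f\rangle$. Every eigenvalue is therefore at least $-1+2/(\Delta+3)\ge-1+\gamma$.

**Step 3: The influence of the root.** Since $D\ge V$, we have $\beta_k\le\sqrt{2e^{\theta n'}/V}$, which is the first claim. By Lemma 4 and Eq. (10) with $f=\mathbf 1$, we have $\pi(H)\le\frac52(\Delta+1)D_k^2$. Also $\pi_k\ge D_k^2$.

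We now separate the constant eigenvector in Eq. (5). We have $\langle g_H,\mathbf 1\rangle=D$, $\langle g_{\mathcal S_k},\mathbf 1\rangle=U_k$, $\|g_H\|_\pi^2\le V$, and $\|g_{\mathcal S_k}\|_\pi^2\le\Delta+1$. Hence

$$\begin{aligned}(\mathbf{BS}^{r+1})_k&\ge\frac{\pi_k}{\pi(H)}-\beta_ke^{-\gamma r}\sqrt{V(\Delta+1)}\\&\ge\frac2{5(\Delta+1)}-\sqrt{2(\Delta+1)}\,e^{\theta n'/2-\gamma r}.\end{aligned}$$

This is at least $1/(5(\Delta+1))$ once $r\ge C(\theta^{-2}+n/\theta)$.

**Step 4: The remaining aggregators.** Give every vertex outside $H$ the size $\delta>0$, which can only decrease $\beta_k$. Since $H$ is induced, the entries of $\mathbf B$ and $\mathbf S$ indexed by $H$ converge to the values above as $\delta\to0$. All other entries are nonnegative. For small $\delta$, at least half of the lower bound therefore survives for all $r\le r_1$. □

### 5.3 Unified Form of the Bounds

Let $\Lambda^*$ be the supremum of $\Lambda$ over all data sizes. For either pattern, define the worst-case normalized error

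$$\mathcal R=\sup\ \frac{2\mu}{\zeta^2}\limsup_{T\to\infty}\big(F(\overline{\mathbf w}_T)-F^*\big).$$

Here gradients are exact, and the supremum is over all data sizes and all losses that satisfy Assumption 1 and have $\zeta>0$.

**Theorem 3:** *Suppose $\alpha(3)\le b$ and $\varepsilon\le1/2$. For DecSyn, and for DecAsy under every schedule allowed in Section 3.2,*

$$c\,\Phi(C\sqrt\varepsilon)\le\Lambda^*\le13\sqrt b\,\Phi(\sqrt\varepsilon),\qquad c\,\Phi(C\sqrt\varepsilon)-2\le\mathcal R\le\frac L\mu\Lambda^*.$$

*The lower bound on $\mathcal R$ holds already for one-dimensional quadratic losses.*

*Proof:* The upper bounds follow from Theorems 1 and 2.

For the lower bounds, fix $k$ and $n$, and apply Lemma 5 with $\theta=\sqrt\varepsilon$. Let $r_0$ be the first integer in its range. The powers $\mathbf S^r$ with $r\ge r_0$ have total weight $(1-\varepsilon)^{r_0-1}$ in $\mathbf P$. Choose $r_1$ so large that half of this weight falls on $r\le r_1$. Since $1-\varepsilon\ge e^{-2\varepsilon}$, we obtain $(\mathbf{BP})_k\ge ce^{-Cn\sqrt\varepsilon}$. Therefore

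$$\frac{(\mathbf{BP})_k}{\beta_k}\ge\frac{(\mathbf{BP})_k^2}{\beta_k}\ge ce^{-Cn\sqrt\varepsilon}\sqrt{\alpha_k(n)}.\tag{11}$$

Maximize over $k$ and $n$, and apply Lemma 2 with $A=\{k\}$. □

**Remark 1:** These sizes can be forced in problem P1 of [1]. Place one worker of size $D_j$ at each aggregator $j$, and let its upload time to every other aggregator exceed that aggregator's deadline. Then Theorem 3 applies to every algorithm that returns a feasible clustering. Section 6.2 treats an instance in which any worker can join any aggregator.

One might try to avoid the amplification by tempering or capping the data sizes in Eq. (1). This does not improve the worst case.

**Corollary 1:** *Let $\varphi:(0,\infty)\to(0,\infty)$ be continuous. Replace the weights in Eq. (1) by $\varphi(D_k)/\sum_{i\in\mathcal S_j}\varphi(D_i)$. Under the conditions of Theorem 3, the supremum of $\Lambda$ over positive real sizes is still at least $c\,\Phi(C\sqrt\varepsilon)$.*

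*Proof:* Put $\psi(x)=\varphi(x)/x$. First suppose that $\psi$ is unbounded on $(0,1]$, so $\psi(x)\to\infty$ along some sequence $x\to0$. Give one aggregator $k$ the size $x$ and all others the size 1. For a neighbor $j$ of $k$,

$$\Lambda\ge\frac{\varepsilon\mathbf S_{jk}}x=\frac{\varepsilon}{x+(|\mathcal S_j|-1)\varphi(1)/\psi(x)}\to\infty .$$

Otherwise, $\varphi(x)\to0$ as $x\to0$, and we can choose $x_0\le1$ with $\psi(x_0)\ge\frac12\sup_{(0,1]}\psi$. Take the sizes $D_j$ from Eq. (11), among which $D_k$ is the largest. By continuity, there are $D'_j\le x_0$, with $D'_k=x_0$, such that $\varphi(D'_j)=\varphi(x_0)D_j/D_k$. The new rule with sizes $D'$ has the same matrix as Eq. (1) with sizes $D$. Moreover,

$$\frac{D'_j}{D'_k}=\frac{D_j}{D_k}\cdot\frac{\psi(x_0)}{\psi(D_j')}\ge\frac{D_j}{2D_k}.$$

The amplification at $k$ is therefore at least half of that in Eq. (11). □

**Remark 2:** A rule outside this family does remove the amplification. The Metropolis–Hastings correction [19] gives each neighbor $k\ne j$ the weight $D_k/\max\{U_j,U_k\}$ and leaves the rest on $j$. Then $D_j\mathbf S_{jk}$ is symmetric, so $\mathbf{BS}=\mathbf B$ and Theorem 1 holds with $\Lambda=1$.

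## 6 Evaluation on Typical Topologies

In this section, we evaluate the bounds analytically. We treat grids (Section 6.1), the choice of clustering (Section 6.2), connectivity (Section 6.3), and arbitrary Euclidean deployments (Section 6.4). Constants may depend on the dimension or on the maximum degree.

### 6.1 Grid Networks

The experiments of [1] use a planar grid. On grids, the bounds match up to a constant factor even when the imbalance of the clusters is limited.

**Theorem 4:** *Let $G$ be the grid $\{1,\dots,m\}^d$, with $M=m^d$, and let $\varepsilon\le1/2$. Restrict the suprema defining $\Lambda^*$ and $\mathcal R$ to sizes with $\max_jD_j\le K\min_jD_j$, where $1\le K\le\infty$. Put*

$$X=\min\{K,\ \varepsilon^{-d/4},\ \sqrt M\}.$$

*Then $cX\le\Lambda^*\le CX$, and under both patterns $cX\le1+\mathcal R\le C(L/\mu)X$.*

*Proof:* We have $\alpha(n)\le\min\{(2n+1)^d,M\}$ and $\max_jU_j/\min_jU_j\le(2d+1)K$. Theorems 1 and 2 then give the upper bounds.

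Since $\Lambda\ge1$, it suffices to prove the lower bounds when $X$ exceeds a large constant. Let $\ell=\lfloor c_0X^{2/d}\rfloor$, where $c_0$ is a small constant fixed below. Partition the grid into boxes with side lengths in $[\ell,2\ell)$. In each box, choose a root and a breadth-first tree, and apply Eq. (7) with $n=2d\ell$ and $\theta=1/n$. Let $A$ be the set of roots and $a(j)$ the root of the box containing $j$.

All sizes lie in $[1,C\ell^{d/2}]$, so their ratio is at most $K$ for small $c_0$. Lemma 4 gives $\sum_jD_j^2\le CM$. Using the Cauchy–Schwarz inequality and Eq. (10), we get

$$M\le D\le CM,\qquad M\le\pi(A)\le\pi(\mathcal S)\le CM,\qquad\beta(A)\le C\ell^{-d/2}.$$

Also $\pi_a\le C\ell^d$ for each root $a$. These constants do not depend on $c_0$.

Put $\mathbf J=\mathbf I-(1-\varepsilon)\mathbf S$ and $u=\varepsilon\mathbf J^{-1}\mathbf 1_A$. Then $0\le u\le1$ and $\mathbf{P1}_A=\mathbf Su\ge u-\mathbf 1_A$. The operator $\varepsilon\mathbf J^{-1}$ is self-adjoint, is positive definite, and fixes constants. Keeping only the constant component of $\mathbf 1_A$ gives

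$$\sum_{a\in A}\pi_au_a=\langle\mathbf 1_A,u\rangle\ge\pi(A)^2/\pi(\mathcal S)\ge cM .$$

Each box has at least $\ell^d$ vertices, so $\sum_ju_{a(j)}\ge cM$.

On the other hand, $(1-\varepsilon)\mathcal E(u)\le\langle u,\mathbf Ju\rangle\le\varepsilon\pi(A)$. Summing Eq. (8) over the boxes gives

$$\sum_j(u_j-u_{a(j)})^2\le36n^2\mathcal E(u)\le C\ell^2\varepsilon M\le Cc_0^2M .$$

Hence $\sum_ju_j\ge(c-Cc_0)M$. Fix $c_0$ small enough that this is at least $cM/2$. Since $\beta_j\ge1/(CM)$, the value $\mathbf Bu$ is at least a positive constant. For large $X$, so is $\mathbf{BP1}_A\ge\mathbf Bu-\beta(A)$, while $\beta(A)\le C/X$. Lemma 2 and the inequality $\Lambda\ge\mathbf{BP1}_A/\beta(A)$ complete the proof. □

**Remark 3:** Remark 1 of [1] states that the residual error vanishes as the learning rate decreases. This fails for the two decentralized patterns. On the planar grid with unrestricted sizes, the worst-case error grows like $(\mu\eta T')^{-1/2}$ until it reaches order $\sqrt M\,\zeta^2/\mu$. For $\varepsilon\le1/M$, the instance above does not depend on $\eta$. By comparison, clusters that never communicate have $\mathbf S=\mathbf I$ and $\Lambda=1$.

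### 6.2 The Impact of Clustering

We next show that freedom to place the workers gains little in the worst case. We measure the mean excess loss of the cluster models, which Theorem 1 also bounds.

**Theorem 5:** *Let $G$ be the $m\times m$ grid, let $q\ge1$ be an integer, and suppose $W=\min\{\varepsilon^{-1/2},\sqrt M\}\ge2$. There is an instance with $qM$ workers, quadratic losses, exact gradients, and identical training times, upload times and deadlines, with the following properties. The feasible clusterings are exactly those with $q$ workers per aggregator. Under both patterns, every one of them satisfies*

$$\lim_{T\to\infty}\sum_j\beta_jF(w_T^j)-F^*\ge\frac{\zeta^2}{2\mu}\left(\frac{cW}{\log^2W}-1\right),$$

*where $c>0$ is an absolute constant.*

*Proof:* Let all training and upload times be 1, and let all deadlines be $q+1$. A cluster can then hold at most $q$ workers, so each must hold exactly $q$.

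One worker has data size $W$ and loss $\frac\mu2(w-1)^2$. Every other worker has size $1/q$ and loss $\frac\mu2w^2$. Let $k$ be the aggregator of the first worker. Then $W\le D_k\le W+1$, and $D_j=1$ for $j\ne k$. By Lemma 2, the model of cluster $j$ converges to $w^j=(W/D_k)\mathbf P_{jk}\ge\mathbf P_{jk}/2$. We claim that

$$\sum_j\mathbf P_{jk}^2\ge cW^2/\log^2W.\tag{12}$$

Since $w^*=W/D$ and $\beta_j\ge1/D$, the claim gives

$$\sum_j\beta_j(w^j-w^*)^2\ge\frac12\sum_j\beta_j(w^j)^2-(w^*)^2\ge w^*\left(\frac{cW}{\log^2W}-1\right).$$

The cluster minimizers lie in $[0,1]$ and have weighted mean $w^*$, so $\zeta^2\le\mu^2w^*$. The theorem follows. It remains to prove Eq. (12).

**Step 1: Returning to $k$.** Let $u=\varepsilon\mathbf J^{-1}\mathbf 1_{\{k\}}$, with $\mathbf J$ as above. For any $h$ with $h_k=1$, the Cauchy–Schwarz inequality gives $\pi_k^2\le\langle\mathbf 1_{\{k\}},\mathbf J^{-1}\mathbf 1_{\{k\}}\rangle\langle h,\mathbf Jh\rangle$. Hence

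$$u_k\ge\frac{\pi_k}{\|h\|_\pi^2+\mathcal E(h)/\varepsilon}.$$

If $W^2=1/\varepsilon$, take $h=\mathbf 1_{\mathcal S_k}$, for which $\mathcal E(h)\le12$. If $W^2=M$, take $h=\mathbf 1$. In both cases the denominator is at most $CW^2$. Since $\pi_k\ge W^2$, we get $u_k\ge c$.

**Step 2: Reaching $k$.** Let $\mathbf S_0$ be the matrix (1) for equal sizes. Put $\lambda=W^{-2}=\max\{\varepsilon,1/M\}$ and $\mathbf Q=(\mathbf I-(1-\lambda)\mathbf S_0)^{-1}$.

The Markov chains $\mathbf S$ and $\mathbf S_0$ have the same transitions outside $\mathcal S_k$. So the first time $\tau\ge0$ in $\mathcal S_k$ has the same law for both. From $\mathcal S_k$, the chain $\mathbf S$ steps to $k$ with probability at least $1/5$. Let $\tau_k\ge\tau$ be the hitting time of $k$ for the chain $\mathbf S_0$. The strong Markov property gives

$$\mathbf P_{jk}\ge\frac{u_k}5\mathbb E_j(1-\varepsilon)^\tau\ge c\,\mathbb E_j(1-\lambda)^{\tau_k}=c\,\frac{\mathbf Q_{jk}}{\mathbf Q_{kk}}.\tag{13}$$

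**Step 3: The denominator.** Let $\mathbf L$ be the graph Laplacian and $\mathbf N=\operatorname{diag}(|\mathcal S_j|)$. Then $\mathbf Q=(\lambda\mathbf N+(1-\lambda)\mathbf L)^{-1}\mathbf N$. Since $\lambda\le1/4$, it follows that $\mathbf Q_{kk}\le10[(\lambda\mathbf I+\mathbf L)^{-1}]_{kk}$.

The matrix $\mathbf L$ has an orthonormal eigenbasis of products of cosines, indexed by $a\in\{0,\dots,m-1\}^2$. Their entries have absolute value at most $2/m$, and their eigenvalues are at least $4|a|^2/M$. As $\lambda M\ge1$,

$$\mathbf Q_{kk}\le40\sum_a\frac1{\lambda M+4|a|^2}\le C\log W .$$

**Step 4: The numerator.** One step of $\mathbf S_0$ increases the expected squared Euclidean distance from $k$ by at most 1. Indeed, the drift of each coordinate vanishes except at the boundary, where it points inward.

The row $\lambda\mathbf Q_{k\cdot}$ is the law of this chain, started at $k$, after an independent geometric number of steps with mean at most $W^2$. By Markov's inequality, it puts mass at least $3/4$ within distance $2W$ of $k$. That region has at most $25W^2$ vertices. The Cauchy–Schwarz inequality thus gives $\sum_j\mathbf Q_{kj}^2\ge cW^2$. Reversibility gives $\mathbf Q_{jk}\ge\frac35\mathbf Q_{kj}$. Substituting these bounds and Step 3 into Eq. (13) proves Eq. (12). □

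### 6.3 The Impact of Connectivity

**Corollary 2:** *For $\varepsilon\le1/2$, every connected graph of bounded degree satisfies*

$$1+\mathcal R\ge c\min\{\varepsilon^{-1/4},\sqrt M\}\qquad\text{and}\qquad1+\mathcal R\ge c\sqrt M\,e^{-C\sqrt\varepsilon\,\operatorname{diam}(G)} .$$

*Proof:* Theorem 3 and $\mathcal R\ge0$ give $1+\mathcal R\ge c\,\Phi(C\sqrt\varepsilon)$. For maximum degree $\Delta$, we have $\alpha(\operatorname{diam}(G))\ge M/(\Delta+1)$, which proves the second bound. It also proves the first when $\operatorname{diam}(G)\le\varepsilon^{-1/2}$. Otherwise, take $n=\lfloor\varepsilon^{-1/2}\rfloor$. Alternate vertices of a shortest path of length $n$ show that $\alpha(n)\ge n/2$. □

By Theorem 4, the path attains the first bound when $L/\mu$ is bounded. A bounded-degree expander has logarithmic diameter, so its worst-case amplification is at least $cM^{1/2-C\sqrt\varepsilon}$. Thus, under Eq. (1), better connectivity can make the worst-case residual error much larger.

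### 6.4 Arbitrary Euclidean Deployments

Let $\omega$ be a nonzero locally finite Borel measure on $\mathbb R^d$, describing where the data lie. With closed Euclidean balls $B(x,1)$, Eq. (1) becomes the classical averaging operator

$$\mathcal Af(x)=\frac1{U(x)}\int_{B(x,1)}f\,d\omega,\qquad U(x)=\omega(B(x,1)),$$

defined on the support of $\omega$. Its norm is bounded independently of $\omega$ [13]. We determine the corresponding bound for all its powers.

**Theorem 6:** *There are $c,C>0$, depending only on $d$, such that for all integers $r\ge1$ and all $1\le p<\infty$,*

$$c\,r^{d/(4p)}\le\sup_\omega\|\mathcal A^r\|_{L^p(\omega)\to L^p(\omega)}\le C\,r^{d/(4p)} .$$

*Proof:* The operator $\mathcal A$ is a self-adjoint contraction on $L^2(U\,d\omega)$, and it enlarges supports by distance at most 1. If a Borel set $E$ has diameter at most 1, then $U\ge\omega(E)$ on $E$, so $\int_EU^{-1}d\omega\le1$. Covering a ball by such sets gives

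$$\int_{B(y,n)}U^{-1}d\omega\le Cn^d\qquad(n\ge1).$$

This replaces Lemma 3. With $g_y=\mathbf 1_{B(y,1)}/U$, the Chebyshev argument of Theorem 2 gives

$$\int\mathcal A^{r-1}g_y\,d\omega\le C\,\mathbb E(1+|Z_{r-1}|)^{d/2}\le Cr^{d/4}.$$

For $f\ge0$, we have $\mathcal Af=\int g_yf(y)\,d\omega(y)$. Tonelli's theorem therefore proves the upper bound for $p=1$. Jensen's inequality $|\mathcal A^rf|^p\le\mathcal A^r|f|^p$ extends it to every $p$.

For the lower bound, we may assume that $r$ is large, since a point mass gives norm 1. Take $n=\lfloor c_0\sqrt r\rfloor$ with $c_0$ small, and $\theta=1/n$. Apply Lemma 5 at the center $k$ of the grid $\{-n,\dots,n\}^d$, and let $\omega$ give mass $\beta_j$ to the point $j$. Then $\mathcal A=\mathbf S$, and

$$\|\mathcal A^r\mathbf 1_{\{k\}}\|_{L^p(\omega)}\ge(\mathbf{BS}^r)_k\ge c,\qquad\|\mathbf 1_{\{k\}}\|_{L^p(\omega)}=\beta_k^{1/p}\le Cn^{-d/(2p)} .$$

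Taking the ratio completes the proof. □

## 7 Conclusion

In this paper, we have determined how the topology enters the worst-case residual error of size-weighted decentralized aggregation, for smooth and strongly convex losses on graphs of bounded local independence. On planar grids, the topological factor in the DecSyn bound of FedUC has worst-case order $\min\{K,(\mu\eta T')^{-1/2},\sqrt M\}$, and the true error of both decentralized patterns attains it. No clustering algorithm can remove this factor in the worst case, whereas a Metropolis–Hastings correction of the weights does.

Two gaps remain. On graphs of rapid volume growth, $\Phi(\sqrt\varepsilon)$ and $\Phi(C\sqrt\varepsilon)$ can differ by more than a constant factor. With identical links and deadlines, our planar upper and lower bounds differ by a squared logarithm.
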